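\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\mt}{\widetilde{m}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The Exact Cost of Independent Samples from a Noisy Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target density is often available only through costly random evaluations, with mean $m(\x)$ and variance $s(\x)^2$. We determine how many evaluations are needed, and where, to produce $n$ points that are jointly close in total variation to independent draws from $\pi\propto m$. Suppose that $m$ is positive and $\beta$-H\"older on $[0,1]^d$, and that the noise has $\kappa$ bounded moments and an otherwise unknown law. If $\frac{d}{2\beta}+\frac{1}{\kappa-1}<1$ and $s$ is continuous, the optimal number of evaluations per sample, over all adaptive algorithms, converges to $\E_\pi[s^2/m^2]$. The optimal acquisition density is unique and proportional to $s^2/m$. One sampler attains the bound without knowing $m$ or $s$, and any smaller rate gives a worst-case error tending to one. The threshold on $\beta$ and $\kappa$ is sharp: beyond it the cost is a higher power of $n$, which we also determine.
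\end{abstract}

\section{Introduction}

In latent variable models, partially observed diffusions and likelihood-free inference, the posterior density is accessed through a random variable $\mt(\x)\ge0$, with some mean $m(\x)$ and variance $s(\x)^2$ \cite{AR09,FPR08,Tran13}. These evaluations usually dominate the computing time. One therefore wants to know where to request them and how many are needed.

Llorente, Martino, Read and Delgado-G\'omez \cite{LMRD22} answered the first question for three importance sampling (IS) estimators. Their optimal proposal is proportional to $\sqrt{m^2+s^2}$ for the normalizing constant, with an extra factor depending on the integrand for posterior expectations. Other works tune the noise level within IS or pseudo-marginal MCMC \cite{Tran13,DPDK15}. These results optimize a given algorithm for given integrals. They leave open what a noisy evaluation is worth when any algorithm is allowed and the desired output is a posterior sample, usable for all purposes at once.

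We solve this problem for positive H\"older densities on a cube. We ask for $n$ points whose \emph{joint} law is within $o(1)$, in total variation, of $n$ independent draws from $\pi=m/Z$, where $Z=\int m$. Let $\beta$ be the smoothness of $m$ and $\kappa$ the order of a bounded moment of $\mt$. When $\frac d{2\beta}+\frac1{\kappa-1}<1$, the optimal cost per sample and the optimal distribution of the evaluation points are
\begin{equation}\label{eq:main}
\Cost=\frac1Z\int\frac{s(\x)^2}{m(\x)}\,d\x,\qquad\qquad q^*(\x)\propto\frac{s(\x)^2}{m(\x)} .
\end{equation}
The upper bound (Theorem \ref{th:upper}) needs no model for the noise, whose law may vary with $\x$ in any measurable way. The lower bound (Theorem \ref{th:lower}) holds for every adaptive algorithm, at every individual target with continuous $s$. The cost $\Cost$ can be smaller than one, in which case each evaluation yields several independent samples. We also find the exact number of independent samples that can be extracted from a run of noisy IS (Corollary \ref{cor:ess}), and the growth exponent of the cost for all $\beta>0$ and $\kappa>1$ (Theorems \ref{th:upper} and \ref{th:poly}). If the error must be exactly zero, rejection sampling cannot be improved (Proposition \ref{prop:exact}).

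The number of evaluations per independent sample has been studied without noise, for adaptive rejection samplers \cite{EVCM16,ALCB19}. The closest results with noise are the asymptotic equivalences between density estimation, Poisson processes, regression and white noise \cite{Nus96,BCLZ04,GN02,RS18}, where the threshold $\beta=d/2$ is familiar \cite{BZ98,Rei08}. For a known parametric family of noise laws and a prescribed design, they suggest \eqref{eq:main} by matching Fisher informations. Their transformations of the data use the noise law, which is unavailable here. The term $1/(\kappa-1)$ in our threshold is the price of knowing only a moment bound.

Our main tool turns i.i.d.\ variables of unknown law into a Poisson count, with superpolynomial accuracy and at the optimal rate. It uses two existing ideas: the Poisson estimator of an exponential \cite{Wag87,BPRF06,FPR08}, and sampling from the positive part of a signed kernel, which Lou, Bresler and Pananjady \cite{LBP24} applied to known location families. The lower bounds use change of measure and random signs. Related information bounds are known for Bernoulli factories \cite{Men19} and for sample amplification \cite{AGHSV24}.

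\section{Background}

\subsection{Noisy framework}

We use the noise model of \cite{LMRD22} on $\mathcal X=[0,1]^d$. An \emph{oracle} $\nu=(\nu_\x)$ is a Markov kernel from $\mathcal X$ to $[0,\infty)$. A call at $\x$ returns a fresh variable $\mt(\x)\sim\nu_\x$. We write
\[
m(\x)=\E[\mt(\x)],\qquad s(\x)^2=\Var[\mt(\x)],\qquad Z=\int_{\mathcal X}m,\qquad \pi=m/Z .
\]
If $\mt$ is unbiased for the product of likelihood and prior, then $\pi$ is the posterior. Define
\[
\rho(\x)=\frac{s(\x)^2}{Z\,m(\x)},\qquad\qquad \Cost(\nu)=\int_{\mathcal X}\rho=\E_\pi\Big[\frac{s^2}{m^2}\Big].
\]

\noindent{\bf Assumptions.} Fix $\beta>0$ and $\kappa>1$, and let $D=\lceil\beta\rceil-1$. The norm $\|m\|_\beta$ is the sum of the supremum norms of the derivatives of order at most $D$ and the $(\beta-D)$-H\"older constants of those of order $D$. For $L\ge2$, the class $\F_L$ consists of the oracles with
\[
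m\ge 1/L,\qquad \|m\|_\beta\le L,\qquad \sup_{\x}\E[\mt(\x)^\kappa]\le L^\kappa .
\]
The results are governed by the exponents
\[
\gamma=\frac1{\kappa-1}+\min\Big\{1,\frac d{2\beta}\Big\},\qquad\qquad \alpha=\max\Big\{1,\frac{1+\gamma}2\Big\}.
\]
Note that $\gamma\le1$ forces $\kappa>2$ and $\beta>d/2$.

\subsection{Samplers and their error}

A \emph{sampler} is any randomized procedure that calls the oracle at points $\x_1,\x_2,\dots$, each chosen using the earlier answers, stops after an almost surely finite number $N$ of calls, and returns $\X=(X_1,\dots,X_n)\in\mathcal X^n$. Points may be evaluated repeatedly, and the outputs need not be evaluation points. This covers adaptive IS with resampling, pseudo-marginal MCMC and methods based on emulators. Only calls are counted as cost. The error is
\[
e_n(\nu)=\sup_F\big|\Prob_\nu(\X\in F)-\pi^{\otimes n}(F)\big| .
\]
Thus every statistic of $\X$ has, up to $e_n(\nu)$, the law that it would have under ideal Monte Carlo.

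\medskip\noindent{\bf Notation.} We put $\ell=\log n$ and take $n$ large. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. In Section \ref{sec:upper}, all bounds are uniform over the class under consideration.

\section{Noisy Poisson Sampling}\label{sec:upper}

The sampler simulates a Poisson process with intensity nearly proportional to $m$. We first treat a single count.

\subsection{From noisy values to a Poisson count}

Suppose that we can draw copies of a real variable $Y$, with unknown mean $\theta>0$ and variance $v$. Given $\lambda$, we want a Poisson$(\lambda\theta)$ variable. For $\mu\ge0$ and real $a_1,\dots,a_R$, define the coefficients $g_j$ by
\begin{equation}\label{eq:G}
G(z)=e^{\mu(z-1)}\prod_{i=1}^R\big(1+a_i(z-1)\big)=\sum_{j\ge0}g_jz^j .
\end{equation}
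They sum to one but may be negative. The procedure in Table \ref{tab:count} makes $G$ unbiased for the Poisson generating function. The randomness of the data then supplies part of the Poisson variance, and the signed law $(g_j)$ supplies the remainder. The next lemma, proved in Appendix \ref{app}, shows that a small positive remainder makes $(g_j)$ almost a probability distribution.

\begin{lem}\label{lem:pos}
There is an absolute constant $C_0$ with the following property. Let $\bar a\ge1$ and $|a_i|\le\bar a$, and put
\[
\Delta^2=\mu+\sum_ia_i-\sum_ia_i^2,\qquad\qquad W=\mu+\Big|\sum_ia_i\Big|+\sum_ia_i^2 .
\]
If $\Delta^2>0$, $\omega\ge C_0$ and $\Delta^3\ge C_0\,\omega\,\bar a\,W$, then $\sum_j(g_j)_-\le\Delta e^{-\omega^2/4}$.
\end{lem}

\begin{table}[!ht]
\centering
\caption{Noisy Poisson count}\label{tab:count}
{\small
\begin{tabular}{|p{0.95\columnwidth}|}
\hline
\begin{enumerate}
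\item {\bf Inputs:} $\lambda$, a scale $B$, and a source of copies of $Y$. Set $\tau_0=\lceil\lambda/\ell+\ell^3B\sqrt\lambda\,\rceil$.
\item Draw $\tau_0$ copies and clip them to $[-\lambda^{1/8},\lambda^{1/8}]$. Let $\widehat\theta$ and $\widehat v$ be their empirical mean and variance. If $\kappa\le2$, set $\widehat v=0$ instead. If $\widehat\theta\le0$, return $0$.
\item Set $\tau=\tau_0+\lambda\widehat v/\widehat\theta$. Draw $R\sim\text{Poisson}(\tau)$ and new copies $Y_1,\dots,Y_R$.
\item Form \eqref{eq:G} with $\mu=\lambda\widehat\theta$ and $a_i=\lambda(Y_i-\widehat\theta)/\tau$.
\item {\bf Output:} the integer $j$ with probability $\widehat g_j=(g_j)_+/\sum_i(g_i)_+$.
\end{enumerate}\\
\hline
\end{tabular}}
\end{table}

\begin{lem}\label{lem:count}
Fix $M\ge1$ and assume that
\[
\theta\ge1/M,\quad \E|Y|^\kappa\le M^\kappa,\quad |Y|\le MB,\quad 1\le B\le n^M,\quad n^{1/M}\le\lambda\le n^M .
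\]
If $\kappa\le2$, assume also that $\lambda\le MB^{2(\kappa-1)}$. Then the total variation distance between the law of the output of Table \ref{tab:count} and {\rm Poisson}$(\lambda\theta)$ is negligible. W.o.p., the number of copies used is at most $\lambda v/\theta+O(\tau_0)$ if $\kappa>2$, and $O(\tau_0)$ if $\kappa\le2$.
\end{lem}

\begin{proof}
\emph{The pilot.} Clipping changes the mean by $O(\lambda^{(1-\kappa)/8})$ and, if $\kappa>2$, the second moment by $O(\lambda^{(2-\kappa)/8})$. By Hoeffding's inequality, both empirical moments of the clipped values are within $\lambda^{-1/8}$ of their expectations w.o.p. Hence, w.o.p., $|\widehat\theta-\theta|\le\ell^{-2}$, and also $|\widehat v-v|\le\ell^{-2}$ if $\kappa>2$. We condition on such a pilot from now on.

For $\kappa>2$ we have $v\le M^2$ and $\tau=\tau_0+\lambda v/\theta+O(\lambda/\ell^2)$. For $\kappa\le2$ we have $\tau=\tau_0$. Since $R\le\tau+\ell\sqrt\tau=\tau+O(\tau_0)$ w.o.p., the claim on the number of copies follows.

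We next show that, for a constant $c>0$,
\begin{equation}\label{eq:slack}
V:=\E\sum_{i\le R}a_i^2=\frac{\lambda^2\big(v+(\theta-\widehat\theta)^2\big)}{\tau}\le\lambda\theta\Big(1-\frac c\ell\Big).
\end{equation}
If $\kappa>2$, then $\tau\ge\lambda(v/\theta+1/(2\ell))$. Thus $V/(\lambda\theta)\le(v+\ell^{-4})/(v+\theta/(2\ell))$, which gives \eqref{eq:slack}. If $\kappa\le2$, then $v+1=O(B^{2-\kappa})$, so $V=O(\lambda^{3/2}B^{1-\kappa}\ell^{-3})=O(\lambda\ell^{-3})$.

\emph{The negative mass.} We have $|a_i|\le\bar a:=3M\sqrt\lambda/\ell^3$. The compound Poisson sums $\sum a_i$ and $\sum a_i^2$ have variances $V$ and at most $\bar a^2V$. By Bernstein's inequality for such sums, the event $\Omega$ on which
\[
\mu+\sum_ia_i=\lambda\theta+O(\ell\sqrt\lambda),\qquad\qquad\sum_ia_i^2=V+O(\lambda/\ell^2)
\]
holds w.o.p. On $\Omega$, \eqref{eq:slack} gives $\Delta^2\ge c'\lambda/\ell$ with $c'>0$, and $W=O(\lambda)$. So $\Delta^3$ is at least of order $\lambda^{3/2}\ell^{-3/2}$, whereas $\ell\bar aW=O(\lambda^{3/2}\ell^{-2})$. Lemma \ref{lem:pos} applies with $\omega=\ell$. It shows that $\sum_j(g_j-\widehat g_j)_+=\sum_j(g_j)_-$ is negligible on $\Omega$.

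\emph{The output law.} Outside $\Omega$ the coefficients can be very large, so we need a second moment bound. For bounded $f$ we have $\E\prod_{i\le R}(1+f(a_i))=\exp(\tau\E f(a_1))$. For real $a$,
\begin{equation}\label{eq:modulus}
|1+a(e^{\mathrm it}-1)|^2=1-2a(1-a)(1-\cos t).
\end{equation}
These two identities give
\[
\E\,G(z)=e^{\lambda\theta(z-1)},\qquad\qquad \E|G(e^{\mathrm it})|^2=e^{-2(\lambda\theta-V)(1-\cos t)}\le1 .
\]
Therefore $\E g_j$ is the Poisson$(\lambda\theta)$ probability of $j$, and $\E\sum_jg_j^2\le1$ by Parseval's identity. With $j_0=\lceil2\lambda\theta\rceil$, the Cauchy--Schwarz inequality bounds the total variation distance by
\[
\sum_j(\E g_j-\E\widehat g_j)_+\le\Prob\big(\text{Poisson}(\lambda\theta)>j_0\big)+\E\Big[\one_\Omega\sum_j(g_j)_-\Big]+\sqrt{(j_0+1)\Prob(\Omega^c)} .
\]
All three terms are negligible.
\end{proof}

\subsection{From counts to samples}

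Let $\beta>d/2$. We approximate $m$ by a positive combination of known nonnegative functions, whose coefficients can be estimated without bias. A histogram will account for almost all the calls, and small corrections will supply the higher-order accuracy. For an accuracy $\varepsilon\le1/\ell$, set
\begin{equation}\label{eq:tuning}
\delta=\varepsilon/\sqrt n,\qquad B=\delta^{-1/(\kappa-1)},\qquad k=\lceil\delta^{-1/\beta}\rceil .
\end{equation}
On $\F_L$, the truncated mean $m_B(\x)=\E[\mt(\x)\wedge B]$ satisfies $0\le m-m_B\le L^\kappa\delta$.

Divide $\mathcal X$ into $k^d$ equal cubes $Q$, and each $Q$ into $\lceil\ell\rceil^d$ equal cubes $S$. Let $\mathsf A$ be the operator that replaces a function by its average on each $S$. Let $\Pi$ be the $L^2$ projection onto the functions that are polynomials of degree at most $D$ on each $Q$. Define
\[
m^\circ=\mathsf Am_B+\Pi m_B-\mathsf A\Pi m_B .
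\]
By scaling, $\Pi$ is bounded in the supremum norm by a constant depending only on $d$ and $D$. It reproduces the Taylor polynomial of $m$ on each $Q$, so $\|m_B-\Pi m_B\|_\infty=O(k^{-\beta}+\delta)$. Since $m^\circ-m_B=(\mathsf A-\mathrm{Id})(m_B-\Pi m_B)$, we obtain
\begin{equation}\label{eq:approx}
\|m^\circ-m\|_\infty=O(\delta).
\end{equation}

Let $1,P_{Q,1},\dots,P_{Q,J}$ be a basis of these polynomials that is orthonormal for the uniform law on $Q$, obtained by rescaling a fixed basis on $\mathcal X$. Let $c_{Q,j}$ be the average of $m_BP_{Q,j}$ over $Q$. It tends to zero uniformly, since $m_B$ is nearly constant on $Q$. The function $r_{Q,j}=P_{Q,j}-\mathsf AP_{Q,j}$ has integral zero on $Q$ and satisfies $|r_{Q,j}|\le\zeta:=C_1/\ell$, where $C_1>0$ depends only on $d$ and $D$. Writing $\bar m_S$ for the average of $m_B$ over $S$, we have the identity
\begin{equation}\label{eq:decomp}
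m^\circ=\sum_S(\bar m_S-J\zeta)\,\one_S+\sum_Q\sum_{j=1}^J\sum_\pm(1\pm c_{Q,j})\,\frac{\zeta\pm r_{Q,j}}2\,\one_Q\;=:\;\sum_b\theta_bH_b .
\end{equation}
Here the $\theta_b$ are the coefficients in parentheses, and the functions $H_b$ are known and nonnegative. Each $\theta_b$ is the mean of a variable $Y_b$ that costs one call. For the two types of terms, respectively,
\begin{align*}
Y_b&=(\mt(U)\wedge B)-J\zeta, && U\text{ uniform on }S,\\
Y_b&=1\pm P_{Q,j}(U)\,(\mt(U)\wedge B), && U\text{ uniform on }Q.
\end{align*}
The complete algorithm is given in Table \ref{tab:sampler}.

\begin{table}[!ht]
\centering
\caption{Noisy Poisson sampling algorithm}\label{tab:sampler}
{\small
\begin{tabular}{|p{0.95\columnwidth}|}
\hline
\begin{enumerate}
\item {\bf Inputs:} $n$, $d$, $\beta$, $\kappa$ and $\varepsilon$.
\item Let $\widehat Z$ be the average of $\mt(U)\wedge n^{1/8}$ over $\lceil n/\ell\rceil$ uniform points $U$. Set $t=(1+1/\ell)\,n/\widehat Z$.
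\item For each term of \eqref{eq:decomp}, independently:
\begin{enumerate}
\item Run Table \ref{tab:count} with $Y_b$, $B$ and $\lambda_b=t\int H_b$.
\item Draw the resulting number of points, independently, from $H_b/\int H_b$.
\end{enumerate}
\item {\bf Outputs:} $n$ of these points, drawn uniformly without replacement. If $\widehat Z=0$ or there are too few points, the output is arbitrary.
\end{enumerate}\\
\hline
\end{tabular}}
\end{table}

\begin{theo}\label{th:upper}
There are samplers and constants $a,c>0$, depending only on $(d,\beta,\kappa)$, such that the following holds uniformly on $\F_L$, for every $L$.
\begin{enumerate}
\item[(a)] For all $\beta>0$ and $\kappa>1$, we have $e_n(\nu)=O(1/\ell)$ and $N\le n^\alpha\ell^a$.
\item[(b)] If $\gamma<1$, we have $e_n(\nu)=O(n^{-c})$ and, both w.o.p.\ and in expectation,
\[
N\le n\,\Cost(\nu)+O(n/\ell).
\]
\end{enumerate}
\end{theo}

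\begin{proof}
If $\beta\le d/2$, take $\varepsilon=1/\ell$ in \eqref{eq:tuning} and accept uniform proposals with probability $(\mt\wedge B)/B$. This gives $n$ independent draws from the density proportional to $m_B$, using $O(nB)=n^\alpha\ell^{O(1)}$ calls w.o.p. That density has $\chi^2$-divergence $O(\delta^2)$ from $\pi$. By Pinsker's inequality, the error is $O(\sqrt n\,\delta)=O(\varepsilon)$.

For $\beta>d/2$ we use Table \ref{tab:sampler}, with $\varepsilon=1/\ell$ if $\gamma\ge1$, and with $\varepsilon=n^{-c}$ for a small $c$ if $\gamma<1$.

\emph{Error.} As for the pilot in Lemma \ref{lem:count}, $|\widehat Z-Z|\le\ell^{-2}$ w.o.p. We condition on such a value. Each $\lambda_b$ equals $t|S|$ or $t\zeta|Q|/2$, so it is $O(n)$ and at least
\[
n^{1-d/(2\beta)}\,\varepsilon^{d/\beta}\,\ell^{-O(1)} .
\]
This exceeds a positive power of $n$ if $c$ is small. Moreover, $\theta_b\ge1/(2L)$, the $\kappa$-th moments of the $Y_b$ are bounded, $|Y_b|=O(B)$ and $B^{2(\kappa-1)}\ge n$. Hence Lemma \ref{lem:count} applies to all terms with a common $M$.

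There are $O((k\ell)^d)$ terms, a polynomial number. At a negligible cost in total variation, we may therefore replace the counts by independent Poisson$(\lambda_b\theta_b)$ variables. The points then form a Poisson process with intensity $tm^\circ$. Its total mass is at least $n(1+1/(2\ell))$, so it has at least $n$ points w.o.p. Given this event, the outputs are independent with density proportional to $m^\circ$. By \eqref{eq:approx} and Pinsker's inequality, $e_n(\nu)=O(\varepsilon)$.

\emph{Cost in (a).} We have $\sum_b\lambda_b=O(n)$. By Lemma \ref{lem:count} and the Cauchy--Schwarz inequality, w.o.p.
\[
N=O\Big(n+\ell^3B\sum_b\sqrt{\lambda_b}\Big)=O\Big(n+\ell^3B\sqrt{n(k\ell)^d}\Big).
\]
For $\varepsilon=1/\ell$ this is $n^\alpha\ell^{O(1)}$.

\emph{Cost in (b).} Let $\gamma<1$. Then $B^2/\lambda_b\le n^{\gamma-1}\varepsilon^{-2/(\kappa-1)-d/\beta}\ell^{O(1)}$, which is below a negative power of $n$ if $c$ is small. Thus $\tau_0=O(\lambda_b/\ell)$ for every term.

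Consider the term of a small cube $S$. Truncation does not increase variances, so $\Var[Y_b]\le|S|^{-1}\int_Ss^2+O(1/\ell)$. Also, $\theta_b=m(\x)+O(1/\ell)$ for all $\x\in S$, and $t=(1+O(1/\ell))\,n/Z$. By Lemma \ref{lem:count}, this term uses at most $n\int_S\rho+O(n|S|/\ell)$ calls w.o.p.

The correction terms of a cube $Q$ use $O(n|Q|/\ell)$ calls w.o.p., at independent uniform points of $Q$. The estimate $\widehat Z$ uses $O(n/\ell)$ uniform points of $\mathcal X$. By Chernoff's bound, only $O(n|S|/\ell)$ of these calls fall in $S$. Let $N(S)$ be the total number of calls in $S$. We conclude that, w.o.p.,
\begin{equation}\label{eq:local}
N(S)\le n\int_S\rho+O(n|S|/\ell)\qquad\text{for all }S .
\end{equation}
Summing over $S$ gives the bound in (b).

Finally, in all cases we abort the run before it exceeds $n^\alpha\ell^a$ calls, with $a$ large enough. This happens with negligible probability. It yields the deterministic bound in (a) and the bound on $\E N$ in (b).
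\end{proof}

\section{Optimal Acquisition Density and Optimal Cost}

We now show that the constant and the exponent in Theorem \ref{th:upper} cannot be improved.

\subsection{Optimal acquisition density for adaptive samplers}

Let $\U_\eta(\nu)$ be the set of oracles $\nu'$ such that $|d\nu'_\x/d\nu_\x-1|\le\eta$ for all $\x$, and whose mean satisfies $\|m'-m\|_\beta\le\eta$. If $\nu\in\F_L$ and $\eta\le1/2$, this neighborhood is contained in $\F_{2L}$. Some neighborhood is needed in a lower bound, since a sampler designed for a single target needs no calls.

\begin{theo}\label{th:lower}
Let $\kappa>2$ and $\eta>0$, and let $\nu\in\F_L$ have continuous $s$. Let $\varphi\ge0$ be continuous and $0\le r<\int\varphi\rho$. For any sequence of samplers, consider the events $E_n=\{\sum_{i\le N}\varphi(\x_i)\le rn\}$.
\begin{enumerate}
\item[(a)] If $\sup_{\nu'\in\U_\eta(\nu)}e_n(\nu')\to0$, then $\Prob_\nu(E_n)\to0$.
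\item[(b)] If $\inf_{\nu'\in\U_\eta(\nu)}\Prob_{\nu'}(E_n)\to1$, then $\sup_{\nu'\in\U_\eta(\nu)}e_n(\nu')\to1$.
\end{enumerate}
In particular, a budget of $rn$ calls with $r<\Cost(\nu)$ forces the worst error near $\nu$ to tend to one.
\end{theo}

\begin{proof}
Fix $r<r_1<I<\int\varphi\rho$ and a large number $u$. We let $n\to\infty$ first and then $u\to\infty$. The constants in $O(1/u)$ depend only on $r_1$ and $I$.

\emph{Perturbing the mean.} Put $\mathcal I(h)=\int h^2/(Zm)$, so that $\mathcal I(s\sqrt\varphi)=\int\varphi\rho$. Choose a smooth $h_0$, compactly supported in $\{\x\in(0,1)^d:\varphi(\x) s(\x)>0\}$, with $|h_0|\le s\sqrt\varphi$ and $\mathcal I(h_0)>I$. There are smooth $h_1,\dots,h_K$ with disjoint supports such that, with $I_j=\mathcal I(h_j)$,
\[
|h_j|\le|h_0|,\qquad\int h_j=0,\qquad\sum_jI_j=I,\qquad u^4\sum_jI_j^2\le1 .
\]
To construct them, multiply $h_0$ by smooth cutoffs of the cubes of a fine grid. Multiply each piece by a smooth approximation of $\mathrm{sign}(x^{(1)}-y)$, choosing $y$ by the intermediate value theorem so that the integral vanishes. If the transitions are narrow, the sum of the $I_j$ still exceeds $I$, and we scale the pieces down to get equality.

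\emph{Perturbing the oracle.} For $\x$ in the support of $h_0$, let
\[
f_\x(y)=\frac{(y\wedge T)-\E[\mt(\x)\wedge T]}{\mathrm{Cov}[\mt(\x)\wedge T,\ \mt(\x)]},
\]
and let $f_\x=0$ elsewhere. Since $\kappa>2$, both this covariance and $\Var[\mt(\x)\wedge T]$ tend to $s(\x)^2$ uniformly as $T\to\infty$. On the support of $h_0$, $s$ is bounded away from zero. Choose $\vartheta>1$ with $\vartheta r<r_1$. For a large fixed $T$, the functions $f_\x$ are uniformly bounded, and on that support they satisfy
\[
\E f_\x(\mt)=0,\qquad\E[\mt f_\x(\mt)]=1,\qquad\E f_\x(\mt)^2\le\vartheta/s(\x)^2 .
\]
For $\sigma\in\{-1,1\}^K$, put $h_\sigma=\sum_j\sigma_jh_j$ and
\[
\nu^\sigma_\x(dy)=\big(1+un^{-1/2}h_\sigma(\x)f_\x(y)\big)\,\nu_\x(dy).
\]
This oracle has mean $m+un^{-1/2}h_\sigma$ and the same $Z$ as $\nu$. It lies in $\U_\eta(\nu)$ for large $n$. We denote its target by $\pi_\sigma$ and the law of the run by $\Prob_\sigma$.

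\emph{Information in the calls.} Let $N'$ be the largest index $j\le N$ with $\sum_{i\le j}\varphi(\x_i)\le rn$. Whether $i\le N'$ is decided before the $i$-th answer $\mt_i$ is seen. Put
\[
\xi_i=un^{-1/2}h_\sigma(\x_i)f_{\x_i}(\mt_i),\qquad\qquad\Lambda_\sigma=\prod_{i\le N'}(1+\xi_i).
\]
On $E_n$ we have $N'=N$, so there $\Lambda_\sigma=d\Prob_\sigma/d\Prob_\nu$. Let $v_i$ be the second moment of $\xi_i$ under $\nu_{\x_i}$. Then $\sum_{i\le N'}v_i\le\vartheta ru^2$.

The $\xi_i$ tend to zero uniformly. Hence $\log(1+\xi_i)$ has conditional mean $-(\frac12+o(1))v_i$ under $\Prob_\nu$ and $(\frac12+o(1))v_i$ under $\Prob_\sigma$. Its conditional variance is at most $2v_i$ under both. Chebyshev's inequality for the martingale part gives, under both laws and for large $n$,
\begin{equation}\label{eq:calls}
\Prob\big(|\log\Lambda_\sigma|>d_1\big)=O(1/u),\qquad\text{where } d_1=r_1u^2/2+u^{3/2}.
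\end{equation}

\emph{Information in an ideal sample.} Let $R_\sigma=d\pi_\sigma^{\otimes n}/d\pi^{\otimes n}$. By the same expansion, $\log R_\sigma$ has mean $-u^2I/2+o(1)$ under $\pi^{\otimes n}$ and $u^2I/2+o(1)$ under $\pi_\sigma^{\otimes n}$. Its variance is $u^2I+o(1)$ under both. With $d_2=Iu^2/2-u^{3/2}$, we get for large $n$
\begin{equation}\label{eq:ideal}
\pi^{\otimes n}(\log R_\sigma>-d_2)=O(1/u),\qquad\qquad\pi_\sigma^{\otimes n}(\log R_\sigma<d_2)=O(1/u).
\end{equation}
Since $r_1<I$, we have $ue^{d_1-d_2}\to0$ as $u\to\infty$.

\emph{Proof of (a).} Fix $\sigma$ and let $F=\{\log R_\sigma\le-d_2\}$, so that $\pi_\sigma^{\otimes n}(F)\le e^{-d_2}$. The errors at $\nu$ and at $\nu^\sigma$ tend to zero. Hence \eqref{eq:calls} and \eqref{eq:ideal} give
\begin{align*}
e^{-d_2}+o(1)\ge\Prob_\sigma(\X\in F)&\ge e^{-d_1}\,\Prob_\nu\big(\X\in F,\ E_n,\ \log\Lambda_\sigma\ge-d_1\big)\\
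&\ge e^{-d_1}\big(\Prob_\nu(E_n)-O(1/u)-o(1)\big).
\end{align*}
Thus $\limsup_n\Prob_\nu(E_n)\le e^{d_1-d_2}+O(1/u)$, and we let $u\to\infty$.

\emph{Proof of (b).} Let $\bar R=\avg_\sigma R_\sigma$. Then
\[
\int\bar R^2\,d\pi^{\otimes n}=\avg_{\sigma,\sigma'}\Big(1+\frac{u^2}n\sum_j\sigma_j\sigma_j'I_j\Big)^n\le\prod_j\cosh(u^2I_j)\le2 .
\]
It follows that $\avg_\sigma\pi_\sigma^{\otimes n}(\bar R>u)\le2/u$. By \eqref{eq:ideal}, the sets $F_\sigma=\{R_\sigma\ge e^{d_2},\ \bar R\le u\}$ satisfy $\avg_\sigma\pi_\sigma^{\otimes n}(F_\sigma)\ge1-O(1/u)$.

On the other hand, any given point of $\mathcal X^n$ belongs to $F_\sigma$ for at most a fraction $ue^{-d_2}$ of the vectors $\sigma$. Using \eqref{eq:calls},
\begin{align*}
\avg_\sigma\Prob_\sigma(\X\in F_\sigma)&\le\avg_\sigma\Prob_\sigma(E_n^c)+O(1/u)+e^{d_1}\avg_\sigma\Prob_\nu(\X\in F_\sigma)\\
&\le o(1)+O(1/u)+ue^{d_1-d_2}.
\end{align*}
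Therefore $\liminf_n\max_\sigma e_n(\nu^\sigma)\ge1-O(1/u)-ue^{d_1-d_2}$, and we let $u\to\infty$.
\end{proof}

\begin{cor}\label{cor:design}
Let $\gamma<1$, and let $\nu\in\F_L$ have continuous $s\not\equiv0$. For the sampler of Theorem \ref{th:upper}, $N/n\to\Cost(\nu)$ in probability. Consider any samplers with this property whose error tends to zero uniformly on some $\U_\eta(\nu)$. Then the empirical distribution of their evaluation points converges weakly, in probability, to $q^*=\rho/\Cost(\nu)$.
\end{cor}

\begin{proof}
The first claim combines Theorem \ref{th:upper}(b) with Theorem \ref{th:lower}(a) for $\varphi=1$. For continuous $0\le\varphi\le1$, apply Theorem \ref{th:lower}(a) to $\varphi$ and to $1-\varphi$. The two lower bounds add up to $\Cost(\nu)$, so $n^{-1}\sum_{i\le N}\varphi(\x_i)\to\int\varphi\rho$ in probability.
\end{proof}

The following examples are the four noise models of \cite{LMRD22}, for a positive unnormalized density $p$ of smoothness $\beta>d/2$. Each has bounded moments of every order, so $\gamma<1$ for large $\kappa$.

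\medskip\noindent{\bf Example 1.} For Bernoulli noise, $\mt\in\{0,p_{\max}\}$ with mean $p$, we obtain
\[
\Cost=\frac{p_{\max}}Z-1,\qquad\qquad q^*\propto p_{\max}-p .
\]
This is exactly one call per sample fewer than rejection sampling.

\medskip\noindent{\bf Example 2.} For folded Gaussian noise, $\mt=|p+\epsilon|$ with $\epsilon\sim\mathcal N(0,v)$, the target is proportional to $m=\E|p+\epsilon|$, and $q^*\propto(p^2+v)/m-m$. As $v\to0$, this becomes $q^*\propto1/p$. The calls should concentrate where the target is \emph{small}.

\medskip\noindent{\bf Example 3.} For multiplicative noise, $\mt=pe^\epsilon$ with $\epsilon\sim\mathcal N(0,v)$, we have $q^*=\pi$ and $\Cost=e^v-1$. If $v<\log2$, fewer calls than samples are needed.

\medskip\noindent{\bf Example 4.} Let $\mt$ be lognormal with mean $p$ and $\Var[\log\mt(\x)]=\Gamma(\x)/R$. Here $\Gamma$ is continuous and $R$ is the number of auxiliary samples per call. Then
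\[
\Cost=\E_\pi\big[e^{\Gamma/R}\big]-1,\qquad\qquad q^*\propto p\,\big(e^{\Gamma/R}-1\big).
\]

\subsection{Optimal proposal and effective sample size in noisy IS}

Noisy IS draws $N$ independent points from a proposal $q$ and evaluates each of them once. The number of independent samples that these data can produce is asymptotically
\begin{equation}\label{eq:ess}
N_{\rm eff}(q)=N\,\inf_{\x}\frac{Z\,m(\x)\,q(\x)}{s(\x)^2},
\end{equation}
in the following precise sense.

\begin{cor}\label{cor:ess}
Let $\gamma<1$, let $\nu\in\F_L$ have continuous $s$, and let $q$ be continuous and positive. Suppose that $N/n\to r$.
\begin{enumerate}
\item[(a)] If $r>\max\rho/q$, a post-processing of the IS data that depends only on $(n,q,d,\beta,\kappa)$ has error tending to zero uniformly on some $\U_\eta(\nu)$.
\item[(b)] If $r<\max\rho/q$, the worst error of any post-processing tends to one on every $\U_\eta(\nu)$.
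\end{enumerate}
\end{cor}

\begin{proof}
For (a), retain each point $\x_i\in S$ with probability $\min_Sq/q(\x_i)$. Given their number, the retained points in $S$ are independent and uniform, each with its own evaluation. W.o.p., every $S$ contains at least $(1-1/\ell)N|S|\min_Sq$ of them.

Each call in Table \ref{tab:sampler} can be made by first choosing $S$ and then a uniform point in $S$. We answer it with the next unused retained point of $S$. On $\U_\eta(\nu)$ we have $\rho'\le(1+\eta)(1-\eta)^{-2}\rho$, so $\rho'\le r'q$ for some $r'<r$ if $\eta$ is small. By \eqref{eq:local} and the uniform continuity of $q$, w.o.p.\ no cube runs out of points. The error is thus that of Theorem \ref{th:upper}, up to a negligible term.

For (b), take a continuous $\varphi\ge0$, not identically zero, supported where $\rho>rq$. Under every oracle, $n^{-1}\sum_i\varphi(\x_i)$ has the same law and converges to $r\int\varphi q<\int\varphi\rho$. Theorem \ref{th:lower}(b) applies.
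\end{proof}

The supremum of \eqref{eq:ess} over $q$ is $N/\Cost(\nu)$, and only $q^*$ attains it. Hence noisy IS with proposal $q^*$ (mixed with a small uniform component if $s$ has zeros), followed by this post-processing, comes arbitrarily close to the best adaptive algorithm.

\subsection{Optimal cost for rough targets and heavy-tailed noise}

For $\gamma\le1$, Theorem \ref{th:lower} shows that order $n$ calls are necessary. For $\gamma>1$, no linear budget suffices, even if the noise has bounded variance. A rare large answer must shift the number of outputs near its location. If there are too few calls, the required shift exceeds the fluctuations of an independent sample.

\begin{theo}\label{th:poly}
Let $\gamma>1$. There is $a'=a'(d,\beta,\kappa)$ such that any samplers with $N\le n^\alpha\ell^{-a'}$ satisfy $\sup_{\nu\in\F_2}e_n(\nu)\to1$.
\end{theo}

\begin{proof}
Set
\[
\delta=\frac\ell{\sqrt n},\qquad B=\delta^{-1/(\kappa-1)},\qquad k=\big\lfloor\min\{(\delta\ell)^{-1/\beta},\,n^{1/d}\}\big\rfloor,\qquad K=k^d,\qquad\lambda=\frac nK\ge1 .
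\]
Fix a smooth $0\le\chi\le1$ with compact support in $(0,1)^d$ and integral $\bar\chi>0$. Divide $\mathcal X$ into equal cubes $Q_1,\dots,Q_K$, and let $\chi_j$ be the copy of $\chi$ rescaled to $Q_j$.

For $\sigma\in\{-1,1\}^K$, define an oracle as follows. At $\x\in Q_j$ it returns $1$, except with probability $\delta\chi_j(\x)/B$. In that exceptional case it returns $B$ if $\sigma_j=1$, and $0$ otherwise. Its mean on $Q_j$ is $1+\delta\chi_j\cdot(\frac{1+\sigma_j}2-\frac1B)$, so $\|m-1\|_\beta=O(\delta k^\beta)=o(1)$. Its $\kappa$-th moment is at most $1+\delta B^{\kappa-1}=2$. The oracle therefore belongs to $\F_2$ for large $n$.

Let $n_j$ be the number of outputs in $Q_j$, let $T_\sigma=\sum_j\sigma_j(n_j-\lambda)$, and define
\[
F_\sigma=\Big\{T_\sigma\ge\frac{n\delta\bar\chi}4,\quad\max_j|n_j-\lambda|\le\ell^2\sqrt\lambda,\quad\sum_j(n_j-\lambda)^2\le n\ell\Big\}.
\]
We draw $\sigma$ uniformly at random.

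First consider an ideal sample from the target $\pi_\sigma$. Let $\bar\sigma$ be the average of the signs and $Z_\sigma=1+O(\delta)$ the normalizing constant. Then
\[
\pi_\sigma(Q_j)=\frac1K+\frac{\delta\bar\chi\,(\sigma_j-\bar\sigma)}{2KZ_\sigma}.
\]
Given $\sigma$, the statistic $T_\sigma$ has mean $n\delta\bar\chi(1-\bar\sigma^2)/(2Z_\sigma)$ and variance at most $n=o(n^2\delta^2)$. Also $\bar\sigma\to0$ in probability. So the first condition in $F_\sigma$ holds with probability tending to one. The same is true of the second by Bernstein's inequality, since $\E[n_j\mid\sigma]=\lambda+O(\lambda\delta)$ and $\lambda\delta\le\ell\sqrt\lambda$. It is true of the third by Markov's inequality, since $\E\sum_j(n_j-\lambda)^2\le n+O(n\ell^2/K)=O(n)$. Hence $\avg_\sigma\pi_\sigma^{\otimes n}(F_\sigma)\to1$.

Now consider a sampler with at most $N_0$ calls. Say that a cube is revealed if it has produced an exceptional answer. The expected number of revealed cubes is at most $N_0\delta/B$. The likelihood of the run does not involve the signs of the other cubes. Given the run and its output, those signs are therefore independent and uniform.

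Suppose that the output meets the last two conditions in $F_\sigma$, which do not involve $\sigma$. Each revealed cube then contributes at most $\ell^2\sqrt\lambda$ to $T_\sigma$. The other cubes together contribute a conditionally centered variable with variance at most $n\ell$. The inequalities of Markov and Chebyshev give
\[
\avg_\sigma\Prob_\sigma(\X\in F_\sigma)=O\Big(\frac{N_0\,\ell^2\sqrt\lambda}{nB}+\frac{n\ell}{n^2\delta^2}\Big)=O\Big(\frac{N_0\,\ell^2}{B\sqrt{nK}}+\frac1\ell\Big).
\]
Since $B\sqrt{nK}\ge n^{(1+\gamma)/2}\ell^{-O(1)}$, this tends to zero for $N_0=n^\alpha\ell^{-a'}$ with $a'$ large.
\end{proof}

Together with Theorems \ref{th:upper} and \ref{th:lower}, this shows that the minimax number of calls is $n^\alpha$, up to powers of $\log n$, for all $d\ge1$, $\beta>0$ and $\kappa>1$.

\subsection{Connection with other types of optimality}

{\bf Exact sampling.} If the error must be zero, the cost is set by the range of the noise instead of its variance, however smooth the target is.

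\begin{prop}\label{prop:exact}
Fix $n$ and $B$. Suppose that a sampler has zero error for all oracles with values in $[0,B]$ and positive $C^\infty$ mean. Then $\E_\nu N\ge nB/Z$ for each such oracle, and rejection sampling attains equality. A sampler with zero error on $\F_{2L}$ has $\E_\nu N=\infty$ for every $\nu\in\F_L$.
\end{prop}

\begin{proof}
Take an open cube $Q$ and a smooth $0\le\chi\le1$ supported in $Q$. Let $\nu^+$ and $\nu^-$ replace the answer of $\nu$ at $\x$ by $B$ and by $0$, respectively, with probability $\epsilon\chi(\x)$. Couple the three runs so that they agree until the first replacement. A replacement occurs with probability at most $\epsilon\,\E_\nu N(Q)$. Comparing the probabilities that no output lies in $Q$, we get
\[
(1-\pi^-(Q))^n-(1-\pi^+(Q))^n\le\epsilon\,\E_\nu N(Q).
\]
The two means differ by $\epsilon B\chi$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\E_\nu N(Q)\ge n(1-\pi(Q))^n(B/Z)\int\chi$. Now let $\chi\uparrow\one_Q$, sum over the cubes of a grid, and refine the grid. This proves the lower bound. Rejection from the uniform proposal accepts with probability $Z/B$, which gives equality. For the last claim, $\nu^\pm\in\F_{2L}$ for any $B$ once $\epsilon$ is small, so the lower bound holds for every $B$.
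\end{proof}

\noindent{\bf Variance of one estimator.} In \cite{LMRD22}, the proposal $q=\pi$ is shown to estimate $Z$ with the generally suboptimal variance $V_{\text{sub-opt}}=(Z/N)\int s^2/m$. That same expression gives the optimal cost of sampling, since $\Cost=NV_{\text{sub-opt}}/Z^2$. The optimal proposals differ because a variance averages the local errors. An independent sample must carry enough information at every location, which is the reason for the infimum in \eqref{eq:ess}.

\medskip\noindent{\bf Tuning the noise power.} In Example 4, the usual work per effective sample of IS with $q=\pi$ is $R\,\E_\pi[e^{\Gamma/R}]\ge e\,\E_\pi\Gamma$. For constant $\Gamma$, the minimum is at the familiar value $\Var[\log\mt]=1$ (cf.\ \cite{Tran13,DPDK15}). The optimal work per independent sample is $R\,\Cost$, which decreases to $\E_\pi\Gamma$ as $R$ grows. When $n$ is large, there is thus no interior optimum in $R$, and the factor $e$ can be saved.

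\section{Numerical illustration}

We evaluate the limiting costs for the first experiment of \cite{LMRD22}. The values come from the formulas above, and no simulation is involved. The target is uniform on $[0.1,10]$, which can be rescaled to $[0,1]$. The noise is unbiased and lognormal, with $\Var[\log\mt(x)]=A^2\log^2x$. The table gives the number $\max\rho/q$ of calls per independent sample for three proposals.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
& $q=\pi$ & $q\propto\sqrt{m^2+s^2}$ & $q^*\propto s^2/m$\\
\hline
$A=0.2$ & $0.24$ & $0.22$ & $0.11$\\
$A=0.5$ & $2.8$ & $2.0$ & $1.1$\\
\hline
\end{tabular}
\end{center}

\noindent For $A=0.2$, an optimally placed noisy evaluation is asymptotically worth about nine independent samples. In both cases, the proposal that is optimal for estimating $Z$ needs about twice as many calls as $q^*$.

\section{Conclusions}

We have determined the rate at which noisy evaluations of a density can be converted into independent samples. When $\frac d{2\beta}+\frac1{\kappa-1}<1$, the cost per sample is the mean relative variance of the noise under the target, and the evaluations must follow the density proportional to $s^2/m$. No knowledge of the noise law is needed to attain this rate. Beyond the threshold, the worst-case cost per sample grows as a power of $n$.

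On the boundary $\gamma=1$, the cost is determined only up to logarithmic factors. The results are asymptotic, in fixed dimension, and for densities bounded below on a cube. We have not optimized the lower-order terms of the sampler, and we make no claim about its performance at moderate $n$.

\appendix
\section{Proof of Lemma \ref{lem:pos}}\label{app}

We apply the saddle-point method to the signed law $(g_j)$. Put $w_i=a_i(e^z-1)$. On the disc $|z|\le1/(4\bar a)$ we have $|w_i|\le|a_i|/(2\bar a)\le1/2$. There, the function
\[
\psi(z)=\log G(e^z)=\Big(\mu+\sum_ia_i\Big)(e^z-1)+\sum_i\big(\log(1+w_i)-w_i\big)
\]
is analytic, with $\psi(0)=0$ and $\psi''(0)=\Delta^2$. The last sum has modulus at most $\sum_i|w_i|^2\le W/(4\bar a^2)$. Cauchy's estimate then gives $|\psi'''(z)|\le770\,\bar aW$ for $|z|\le1/(8\bar a)$.

Let $u_0=\omega/\Delta$. Since $\Delta^2\le W$, the hypothesis implies $u_0\le1/(C_0\bar a)$. For large $C_0$, it follows that
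\begin{equation}\label{eq:second}
|\psi''(z)-\Delta^2|\le\frac{1540}{C_0}\,\Delta^2\le\frac{\Delta^2}2\qquad\text{for }|z|\le2u_0 .
\end{equation}

For real $|u|\le u_0$, the ratio $G(e^uz)/G(e^u)$ is again of the form \eqref{eq:G}, with the real parameters
\[
\mu'=\mu e^u,\qquad a_i'=\frac{a_ie^u}{1+a_i(e^u-1)} .
\]
They satisfy $\mu'+\sum_ia_i'(1-a_i')=\psi''(u)$. By \eqref{eq:modulus}, the inequality $1+y\le e^y$ and \eqref{eq:second},
\begin{equation}\label{eq:cf}
\frac{|G(e^{u+\mathrm it})|}{G(e^u)}\le e^{-\psi''(u)(1-\cos t)}\le e^{-\Delta^2t^2/10}\qquad\text{for }|t|\le\pi .
\end{equation}
Fourier inversion gives
\begin{equation}\label{eq:inv}
g_j=\frac{e^{\psi(u)-uj}}{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm itj}\,\frac{G(e^{u+\mathrm it})}{G(e^u)}\,dt .
\end{equation}

\noindent{\bf Central coefficients.} If $\psi'(-u_0)\le j\le\psi'(u_0)$, choose $u\in[-u_0,u_0]$ with $\psi'(u)=j$, and substitute $t=y/\Delta$. By Taylor's formula and \eqref{eq:second}, for $|y|\le\omega$ the integrand equals
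\[
\exp\big(-(1+\epsilon(y))\,y^2/2\big),\qquad\text{with }|\epsilon(y)|\le1540/C_0 .
\]
By \eqref{eq:cf}, its modulus is at most $e^{-y^2/10}$ on the whole range of integration. Since $\omega\ge C_0$, the integral in $y$ tends to $\sqrt{2\pi}$ as $C_0\to\infty$, uniformly in all other parameters. Hence $g_j>0$ once $C_0$ is a large enough absolute constant.

\medskip\noindent{\bf Tails.} By \eqref{eq:second},
\[
\psi(u_0)-u_0\psi'(u_0)=-\int_0^{u_0}u\,\psi''(u)\,du\le-\omega^2/4 .
\]
For $j>\psi'(u_0)$, \eqref{eq:cf} and \eqref{eq:inv} with $u=u_0$ therefore give $|g_j|\le e^{-\omega^2/4}e^{-u_0(j-\psi'(u_0))}$. These bounds sum to at most $(2/u_0)e^{-\omega^2/4}$. The indices $j<\psi'(-u_0)$ are treated in the same way, with $u=-u_0$. The negative mass is thus at most $(4\Delta/\omega)e^{-\omega^2/4}\le\Delta e^{-\omega^2/4}$. \qed

\end{document}
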